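# Artifact Systems with Perfect Recall: Which Identifiers May Be Reused?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded, uniform artifact-centric multi-agent systems have a decidable model checking problem for first-order temporal-epistemic logic. Two conventions lie behind this result: agents remember nothing beyond their current database, and a deleted identifier may be issued again at any time. We ask which policies for reusing identifiers keep verification decidable when agents have synchronous perfect recall.

We consider all policies that are definable in monadic second-order logic and never force a reuse. Under such a policy, model checking bounded uniform systems against first-order CTL\* with individual knowledge operators is decidable if and only if the policy has finite *backlog*. Roughly, this means that only boundedly many deleted identifiers can be awaiting their reuse at the same time. With finite backlog the problem is TOWER-complete. Otherwise it is undecidable, already for two agents and one fixed propositional formula.

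We then forbid reuse and ask whether one agent, with parameter-free actions, can enforce a safety or reachability goal. Fix $b>h\ge1$. For explicitly given systems that hold at most $b$ identifiers at a time and hide at most $h$ of them from the agent, this problem is $(h+1)$-EXPTIME-complete.

## 1 Introduction

An artifact system describes a business process through the records it creates, updates and deletes. Belardinelli, Lomuscio and Patrizi (2013), henceforth BLP, modelled such systems as *artifact-centric multi-agent systems* (AC-MAS), in which a hub and several agents each hold a database. They showed that the first-order temporal-epistemic logic FO-CTLK can be checked on a finite abstraction whenever the system is *bounded* and *uniform*. Boundedness limits the number of values in a state. Uniformity makes all values interchangeable.

In that semantics an agent knows only what follows from its current database. This is too weak for secrecy requirements, since a curious participant can keep a log of everything it has seen. A log, however, is an unbounded database, and the abstraction theorem does not apply to it.

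### 1.1 Identifiers and Their Reuse

What a log reveals depends on how identifiers are issued. Suppose a supplier sees the same order number twice. If numbers are never reused, it learns that the order survived in between. If they are recycled, it may learn nothing.

Uniformity settles this matter implicitly. A uniform system cannot tell a deleted value from a new one, so every deleted value may come back. The opposite behaviour appears in BLP (Section 4.1) as a counterexample: a system that never repeats a value is not uniform, and FO-CTLK distinguishes it from a bisimilar finite system. Between the two lie many natural policies, such as grace periods, quarantines and free lists. We ask: *under which reuse policies can the knowledge of agents with perfect recall be verified?*

Theorem 4.3 answers this for all policies that are definable in monadic second-order logic (MSO) and leave reuse optional. For bounded uniform systems and individual knowledge operators, the decidable policies are exactly those of finite backlog. The behaviour in BLP's counterexample is therefore on the decidable side, and the free reuse implicit in uniformity is on the undecidable side. So is a policy that allows just one restart of the identifier generator.

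BLP also motivate their work by *orchestration*, the synthesis of a strategy for a service. We study it without reuse, for one agent with parameter-free actions and a safety or reachability goal. Theorem 6.2 shows that, for explicitly given systems with a fixed bound, each identifier that can be hidden from the agent costs exactly one exponential.

### 1.2 Related Work

The abstraction results for bounded systems extend to first-order $\mu$-calculi, whereas first-order LTL is undecidable on these systems (Calvanese, De Giacomo, Montali, & Patrizi, 2018). Values that are new to the whole history are treated by fresh-register automata (Tzevelekos, 2011) and by the logics of Eberhart and Klin (2019) and Bandukara and Tzevelekos (2026). Abdulla et al. (2016) decide linear-time MSO properties of recency-bounded database systems that never reuse values. This covers the linear-time, knowledge-free part of Theorem 3.3 for that one policy. None of these logics has perfect-recall knowledge.

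Our encoding of runs in Section 3 adapts the symbolic words of session automata (Bollig, Habermehl, Leucker, & Monmege, 2014). The technique of guessing an error in Section 4 comes from the undecidability of universality for register automata (Neven, Schwentick, & Vianu, 2004), which essentially settles the case of free reuse. We show that undecidability persists under *every* policy of infinite backlog, however restrictive it is in other respects.

On finite-state systems, perfect recall is decidable without common knowledge and undecidable with it (van der Meyden & Shilov, 1999). The complexity is elementary for each fixed alternation between agents (Bozzelli, Maubert, & Murano, 2024). Automata-definable epistemic relations have been used for decidability by Bozzelli, Maubert and Pinchinat (2015) and, in first-order epistemic planning, by Neyrand and Pinchinat (2022). Section 3 follows this approach.

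Finite games of partial observation are EXPTIME-complete (Reif, 1984). The result closest to Theorem 6.2 is due to Berwanger, Doyen and Soullard (2023). They prove $(n+1)$-EXPTIME-completeness for a player who may receive the entire views of $n$ observers, using a nested powerset construction similar in spirit to ours. Our setting has no observers. A register passes on a single identifier, and can be overwritten without its earlier contents ever being disclosed. We know of no reduction between the two models that preserves the parameter. Our lower bound uses the nested counters of Stockmeyer (1974).

### 1.3 Scheme of the Paper

Section 2 defines reuse policies and the model checking problem. Sections 3 and 4 treat finite and infinite backlog. Section 5 builds finite abstractions for orchestration, and Section 6 proves the matching lower bound. Section 7 gives an example, and Section 8 concludes.

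## 2 Artifact-Centric Multi-Agent Systems with Reuse Policies

### 2.1 Systems

Fix a countably infinite domain $U$. Each system comes with a finite set $C\subset U$ of constants. The elements of $U\setminus C$ are called *values*, and $val(x)$ is the set of values occurring in an object $x$. A *permutation* is a permutation of $U$ that fixes $C$ pointwise. Two finite objects are *isomorphic* if some permutation maps one to the other.

**Definition 2.1 (AC-MAS, after BLP).** An AC-MAS is a tuple $\mathcal P=\langle\mathcal S,U,s_0,\tau\rangle$ over finitely many agents, where agent $0$ is the *hub*.

- $\mathcal S$ is the set of reachable states. A state $s$ gives each agent $i$ a finite database $l_i(s)$, and $D_s$ is the union of these databases.
- $s_0$ is the initial state, and $val(s_0)=\emptyset$.
- $\tau(s,a)$ is the set of successors of $s$ under the joint action $a$. The actions allowed to agent $i$ depend only on $l_i(s)$.

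We write $s\to s'$ if $s'\in\tau(s,a)$ for some $a$, and assume that every state has a successor. The system is *$b$-bounded* if $|val(s)|\le b$ for all $s$. It is *uniform* if, for every permutation $\pi$, we have $\pi\mathcal S=\mathcal S$, and $s'\in\tau(s,a)$ implies $\pi s'\in\tau(\pi s,\pi a)$.

This is BLP's notion of uniformity, restated with permutations. Unlike BLP, we do not count constants in $b$.

**All systems below are bounded and uniform.** Such a system has finitely many transitions $(s,a,s')$ up to isomorphism. It is given to an algorithm as a *table* listing one transition from each class, and $|\mathcal P|$ is the size of this table. A *history* is a finite path from $s_0$, and a *run* is an infinite one.

### 2.2 Reuse Policies

A *reuse graph* is a finite set of pairs $(p,q)\in\mathbb N^2$ with $p+1<q$. The reuse graph of a history $s_0\dots s_n$ consists of those pairs $(p,q)$ for which some value occurs in $s_p$ and in $s_q$, but in no state between them.

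**Definition 2.2 (Policy).** A *policy* is a nonempty set $\Pi$ of reuse graphs such that:

1. $\Pi$ is closed under subsets;
2. for some MSO sentence $\theta$, a reuse graph $R$ is in $\Pi$ iff $(\mathbb N,<,R)\models\theta$.

A *$\Pi$-history* is a history whose reuse graph is in $\Pi$. A *$\Pi$-run* is a run all of whose prefixes are $\Pi$-histories.

The first condition says that reuse is optional. By uniformity, every $\Pi$-history extends to a $\Pi$-run in which all newly introduced values are unused ones.

**Definition 2.3 (Backlog).** The *backlog* of $\Pi$ is the supremum of the numbers $n$ such that $\Pi$ contains a graph with $n$ pairs, $2n$ distinct endpoints, and every left endpoint smaller than every right endpoint.

**Example.**

| Policy | Condition on $R$ | Backlog |
|---|---|---|
| no reuse | $R=\emptyset$ | $0$ |
| grace period $T$ | always $q-p\le T$ | finite |
| cache of size $w$ | for each $t$, at most $w$ pairs have $p<t<q$ | finite |
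| free reuse, as in BLP | none | infinite |
| quarantine $T$ | always $q-p>T$ | infinite |
| stack (queue) discipline | no two pairs cross (nest) | infinite |
| single restart | for some $t$, all pairs have $p<t<q$ | infinite |

### 2.3 Model Checking

**Definition 2.4 (FO-CTL\*K).** Formulas are built from first-order atoms, including equalities, by
$$\neg\varphi,\quad \varphi\wedge\psi,\quad \exists x\,\varphi,\quad X\varphi,\quad \varphi\,\mathsf U\,\psi,\quad E\varphi,\quad K_i\varphi .$$
They are evaluated at a $\Pi$-run $r$, a time $t$ and an assignment $\sigma$.

- Atoms are evaluated in $D_{r(t)}$, and $\exists x$ ranges over the active domain of $D_{r(t)}$.
- $X$ and $\mathsf U$ have their usual meaning along $r$.
- $E\varphi$ holds if $\varphi$ holds at $(r',t,\sigma)$ for some $\Pi$-run $r'$ that agrees with $r$ up to time $t$.
- $K_i\varphi$ holds if $\varphi$ holds at $(r',t,\sigma)$ for every $\Pi$-run $r'$ in which agent $i$ has the same *view* $l_i(r(0))\dots l_i(r(t))$.

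We write $\bar K_i$ for $\neg K_i\neg$ and use the standard abbreviations. The problem $\mathrm{MC}(\Pi)$ asks, given $\mathcal P$ and a sentence $\varphi$, whether $\varphi$ holds at time $0$ of all $\Pi$-runs.

Thus agents have synchronous perfect recall and know the policy. Syntactically, the language contains FO-CTLK without common knowledge, and quantification across states is unrestricted.

**Example.** Restricting a system to finitely many values, as BLP's abstraction does, is no longer sound. Let the hub keep one secret value and show agent 1, at each step, some other value. Over $U$, the formula $AG\,\neg\exists x\,K_1\mathit{Secret}(x)$ holds under every policy. Over a finite domain with at least two values, the agent can find the secret by elimination.

Our lower bounds use *display systems*. Here the hub has a finite control and a fixed number of private registers, whose contents it compares only for equality. At each step it *displays* a symbol and at most one value, replacing the previous display. Agent 1's database consists of the current display. Such systems are bounded and uniform.

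A history is *idle* if no register has been written. A *variant* of an idle history has the same displays, but the hub copies some values into registers as they are displayed and keeps them to the end.

**Lemma 2.5.** *Every variant of an idle $\Pi$-history is a $\Pi$-history.*

**Proof.** Keeping a value from one of its occurrences onwards removes its later gaps and creates none. So the reuse graph can only shrink. ∎

## 3 Policies with Finite Backlog

Let $\Pi$ have backlog $w<\infty$, let $\mathcal P$ be $b$-bounded, and put $m=(2w+1)b$. We encode runs as infinite words over a finite alphabet, so that equality of views becomes definable in MSO.

### 3.1 Codes

A value is *alive* at time $t$ of a run if it occurs at some time $\le t$ and at some time $\ge t$.

**Lemma 3.1.** *At most $m$ values are alive at any time of a $\Pi$-run.*

**Proof.** At most $b$ values occur at time $t$. Every other alive value occurs at both ends of a reuse pair $(p,q)$ with $p<t<q$. A family of such pairs with pairwise distinct endpoints has at most $w$ members, because its finite subfamilies belong to $\Pi$. Take a maximal such family. Every reuse pair around $t$ shares an endpoint with it, so the remaining alive values occur in at most $2w$ states. ∎

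Fix a formula with $k$ variables, and a set $J$ of $2m+k$ values, called *slots*. A *code* is an infinite word $c=(\hat s_t,O_t)_{t\ge0}$ such that
$$val(\hat s_t)\subseteq O_t\subseteq J,\qquad \hat s_0=s_0,\qquad \hat s_t\to\hat s_{t+1}.$$

A *name* is a constant, or a pair $(j,t)$ with $j\in O_t$. Two names $(j,t)$ and $(j,t')$ with $t\le t'$ are *equivalent* if $j\in O_p$ for all $t\le p\le t'$. Names with different slots are never equivalent, and a constant is equivalent only to itself.

A *decoding* $\delta$ fixes the constants and maps the other equivalence classes injectively to values. The sequence $\delta c$ is obtained by replacing each slot $j$ in $\hat s_t$ by $\delta(j,t)$. Its states at times $t$ and $t+1$ form a pair isomorphic to $(\hat s_t,\hat s_{t+1})$, so $\delta c$ is a run. The reuse graphs of its prefixes do not depend on $\delta$. We call $c$ *admissible* if $\delta c$ is a $\Pi$-run.

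**Lemma 3.2.** *For every $\Pi$-run $r$ and assignment $\sigma$ of the $k$ variables, there are an admissible code $c$, a decoding $\delta$ and a map $\nu$ from variables to names such that $r=\delta c$ and $\sigma=\delta\nu$.*

**Proof.** Process the values of $r$ in order of first occurrence. Give a value first occurring at time $t$ one of the first $2m$ slots, avoiding the slots already given to values alive at $t-1$ or $t$. Lemma 3.1 makes this possible. Let each value occupy its slot exactly while it is alive. Two values that share a slot are then separated by a time at which the slot is free, so they give different equivalence classes. Finally, each value of $\sigma$ that does not occur in $r$ occupies one of the last $k$ slots forever. ∎

### 3.2 Decidability and Complexity

We use Büchi's (1962) theorem that the MSO theory of $(\mathbb N,<)$ is decidable. The decision procedure runs in time bounded by a tower of exponentials whose height is linear in the sentence. TOWER is the class of problems solvable within a tower of elementary height, and completeness refers to elementary reductions (Schmitz, 2016).

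**Theorem 3.3.** *If $\Pi$ has finite backlog, then $\mathrm{MC}(\Pi)$ is decidable, and belongs to TOWER.*

**Proof.** Represent codes and names by tuples of MSO variables. Being a code and equivalence of names are MSO-definable. The pair $(p,q)$ is a reuse pair iff $p+1<q$ and some slot occurs in $\hat s_p$ and $\hat s_q$ and lies in $O_t\setminus val(\hat s_t)$ for all $p<t<q$. Substituting this relation, restricted to $[0,n]$, into $\theta$ and quantifying universally over $n$ defines admissibility.

Let $\mathit{Match}_i(c,\nu,c',\nu',t)$ state the following. For each $p\le t$ there is a bijection $f_p:val(l_i(\hat s_p))\to val(l_i(\hat s'_p))$ that maps $l_i(\hat s_p)$ to $l_i(\hat s'_p)$. Moreover, the correspondence
$$(j,p)\leftrightarrow(f_p(j),p),\qquad \nu(x)\leftrightarrow\nu'(x),\qquad a\leftrightarrow a\quad(a\in C)$$
between names of $c$ and names of $c'$ preserves equivalence in both directions.

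Each $f_p$ comes from a fixed finite set, so $\mathit{Match}_i$ is an MSO formula. For any decodings $\delta,\delta'$, it holds exactly when the pairs
$$(\text{view of } i \text{ in } \delta c \text{ at } t,\ \delta\nu)\quad\text{and}\quad(\text{view of } i \text{ in } \delta' c' \text{ at } t,\ \delta'\nu')\tag{1}$$
are isomorphic.

We now construct MSO formulas $\hat\varphi(c,\nu,t)$ such that, for all admissible $c$ and *all* decodings $\delta$,
$$(\delta c,t,\delta\nu)\models\varphi\iff\hat\varphi(c,\nu,t).$$
Atoms are translated using equivalence of names. The quantifier $\exists x$ ranges over the names, at time $t$, of the elements of $D_{\hat s_t}$. The Boolean connectives, $X$ and $\mathsf U$ are translated as usual. We translate $\bar K_i\psi$ as
$$\exists c',\nu'\,\big(c'\text{ is admissible}\ \wedge\ \mathit{Match}_i(c,\nu,c',\nu',t)\ \wedge\ \hat\psi(c',\nu',t)\big).$$

Suppose that $\bar K_i\psi$ holds, with witness $r'$. Apply Lemma 3.2 to $r'$ and $\delta\nu$. The two pairs in (1) are then equal, and the induction hypothesis gives $\hat\psi(c',\nu',t)$.

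Conversely, suppose that $c',\nu'$ satisfy the translation, and take any decoding $\delta'$ of $c'$. Some permutation $\pi$ maps the second pair in (1) to the first. Then $\pi\delta'$ is also a decoding, and by the induction hypothesis the run $\pi\delta'c'$ witnesses $\bar K_i\psi$.

The operator $E$ is treated like $\bar K_i$, with global states in place of local ones.

By Lemma 3.2, $\mathcal P$ satisfies $\varphi$ iff $\hat\varphi(c,\nu,0)$ holds for all admissible $c$ and all $\nu$. This sentence is computed in elementary time, and Büchi's theorem applies. ∎

On finite-state systems, knowledge of a single agent has elementary complexity. With identifiers this fails, because $\bar K_1\exists x$ can range over the whole past.

**Proposition 3.4.** *For every policy $\Pi$, the problem $\mathrm{MC}(\Pi)$ is TOWER-hard. This holds for FO-CTLK formulas and a fixed 3-bounded system with one agent besides the hub.*

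**Proof.** Satisfiability of first-order sentences over finite binary words with order is TOWER-hard (Stockmeyer, 1974; Schmitz, 2016). We reduce from this problem.

At each step the hub displays a bit $a$ and an arbitrary value. It may, once, copy the displayed value into a register $H_a$. At a strictly later step it may, once, copy the displayed value into a register $H'$. Write $H(x)$ for $H_0(x)\vee H_1(x)$. Let $\psi\mapsto\psi^*$ preserve equalities and Boolean connectives, and put
$$a(x)^*=\bar K_1H_a(x),\qquad (x<y)^*=\bar K_1(H(x)\wedge H'(y)),\qquad(\exists x\,\chi)^*=\bar K_1\exists x\,(H(x)\wedge\chi^*).$$

By Lemma 2.5, at an idle $\Pi$-history the formula $\mathit{distinct}=\neg\bar K_1\exists x\,(H(x)\wedge H'(x))$ says that the displayed values are pairwise distinct. In that case values correspond to positions. The truth of a starred formula depends only on the view and the assignment, and induction shows that $\psi^*$ holds iff the displayed word satisfies $\psi$. Every policy allows idle histories with distinct values. Hence $\psi$ is satisfiable iff the system satisfies $EF(\mathit{idle}\wedge\mathit{distinct}\wedge\psi^*)$. ∎

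## 4 Policies with Infinite Backlog

We first show that a policy of infinite backlog permits one of two regular patterns of reuse, at all sizes and at predictable times.

Let $m\ge2$ and $0\le\rho,\rho'<m$. A sequence $p_1<\dots<p_n<q_1<\dots<q_n$ is *$(m,\rho,\rho')$-spaced* if
$$p_i\equiv\rho,\quad q_i\equiv\rho'\pmod m,\qquad p_1\ge m,\qquad q_1-p_n\ge m.$$
Its *forward graph* is $\{(p_i,q_i)\}_i$, and its *backward graph* is $\{(p_i,q_{n+1-i})\}_i$.

**Lemma 4.1.** *If $\Pi$ has infinite backlog, there are $m,\rho,\rho'$ such that $\Pi$ contains the forward graphs of all $(m,\rho,\rho')$-spaced sequences, or the backward graphs of all of them.*

**Proof.** Let $k$ be the quantifier rank of $\theta$. There are finitely many rank-$k$ MSO types of finite linear orders, and the type of length $\ell$ determines the type of length $\ell+1$. So there is $m\ge2$ such that any two orders whose lengths are at least $m-1$ and congruent modulo $m$ have the same type.

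Take two $(m,\rho,\rho')$-spaced sequences of equal length. Their elements cut $\mathbb N$ into intervals. Corresponding finite intervals have lengths that are at least $m-1$ and congruent modulo $m$, and the last intervals both have order type $\omega$. The graphs relate only the cutting points. Playing the MSO Ehrenfeucht–Fraïssé game interval by interval therefore shows that the two forward graphs agree on $\theta$. The same holds for the two backward graphs.

Now fix $n$, and take a sufficiently large graph as in Definition 2.3. By the pigeonhole principle and the Erdős–Szekeres theorem, it contains $n+2$ pairs with these properties:

- their left endpoints have a common residue $\rho$ modulo $m$;
- their right endpoints have a common residue $\rho'$ modulo $m$;
- the right endpoint is a monotone function of the left endpoint.

Remove the pairs with the smallest and the largest left endpoint. What remains is in $\Pi$, and is the forward or backward graph of a spaced sequence.

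Some choice of $\rho$, $\rho'$ and direction occurs for infinitely many $n$. By closure under subsets it occurs for every $n$. The second paragraph extends this to all spaced sequences. ∎

One such pattern compares only two words. To obtain undecidability we use a second agent, who sees no values. Its uncertainty lets a formula try two different reuse patterns on the same text.

**Theorem 4.2.** *If $\Pi$ has infinite backlog, then $\mathrm{MC}(\Pi)$ is undecidable. This holds for 5-bounded systems with two agents besides the hub, and for the fixed propositional formula*
$$\Phi=EF\bigwedge_{e=1,2}\bar K_2\big(\mathit{done}\wedge\mathit{idle}\wedge K_1\neg\mathit{err}_e\big).$$

**Proof.** Fix $m,\rho,\rho'$ and the direction given by Lemma 4.1. We reduce from Post's correspondence problem: given morphisms $f_1,f_2:I^*\to\Gamma^*$, is there a nonempty $x$ with $f_1(x)=f_2(x)$?

Let $\triangleleft$ be a new letter, and write $z^{(e)}$ for the word $z$ with every letter tagged by $e$. A *script* is a word
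$$f_1(i_1)^{(1)}f_2(i_1)^{(2)}\cdots f_1(i_k)^{(1)}f_2(i_k)^{(2)}\ \triangleleft^{(1)}\ \triangleleft^{(2)}\ y^{(0)},\qquad k\ge1,$$
where $y\in\Gamma^*\triangleleft$ in the forward case and $y\in\triangleleft\,\Gamma^*$ in the backward case. Scripts form a regular language.

*The system.* The hub displays a script letter by letter, each letter together with an arbitrary value. Letters tagged 1 or 2 appear at times $\rho+m,\rho+2m,\dots$. Letters tagged 0 appear at consecutive times congruent to $\rho'$ modulo $m$, starting at least $m$ steps after $\triangleleft^{(2)}$. Between letters the display is blank, and after the script it shows $\mathit{done}$ forever. Agent 1 sees the display, and agent 2 sees it without the values.

For $e\in\{1,2\}$, list the displays tagged $e$ in chronological order as $(a_1,d_1),\dots,(a_n,d_n)$. List the displays tagged 0 as $(a'_1,d'_1),\dots,(a'_{n'},d'_{n'})$, chronologically in the forward case and in reverse in the backward case. An *$e$-fault* is any of the following:

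1. $d_1\ne d'_1$;
2. $d_i=d'_j$ and $a_i\ne a'_j$;
3. $i<n$, $j<n'$, $d_i=d'_j$ and $d_{i+1}\ne d'_{j+1}$.

The hub may secretly select up to four displays and keep their values in registers. Its control records their letters, their relative positions, and whether they are first in their lists. When the script ends, it sets the private flag $\mathit{err}_e$ iff the selected displays form an $e$-fault.

By Lemma 2.5, at an idle $\Pi$-history satisfying $\mathit{done}$, the formula $K_1\neg\mathit{err}_e$ holds iff there is no $e$-fault.

*If $\Phi$ holds, there is a solution.* In this case there are two idle $\Pi$-histories with the same script, the $e$-th of which has no $e$-fault. Absence of faults gives $d_i=d'_i$ and $a_i=a'_i$ for all $i\le\min(n,n')$, by induction on $i$. In both lists $\triangleleft$ occurs exactly at the end, so the two words are equal. With $x=i_1\dots i_k$ we obtain
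$$f_1(x)\triangleleft=a'_1\dots a'_{n'}=f_2(x)\triangleleft .$$

*If there is a solution $x$, then $\Phi$ holds.* Take the script for $x$ in which $a'_1\dots a'_{n'}=f_1(x)\triangleleft$. For each $e$, display it idly with $d_i=d'_i$ for all $i$ and with no other repeated value. There is no $e$-fault. The reuse graph is the forward or backward graph of a spaced sequence, so it lies in $\Pi$ by Lemma 4.1. Agent 2 cannot distinguish the two histories, and hence $\Phi$ holds. ∎

Together with Theorem 3.3 and Proposition 3.4, this gives our main result.

**Theorem 4.3.** *Let $\Pi$ be a policy in the sense of Definition 2.2. Model checking bounded uniform AC-MAS against FO-CTL\*K, with synchronous perfect recall and under $\Pi$, is TOWER-complete if $\Pi$ has finite backlog and undecidable otherwise.*

## 5 Finite Abstractions for Orchestration

From now on the policy is *no reuse*, and all histories and runs obey it. Agent 1 is the orchestrator, and its actions have no parameters. We write $s\to_\alpha s'$ if $s'$ follows $s$ under a joint action in which agent 1 performs $\alpha$. We assume that some action is always allowed to agent 1, and that every allowed action has a successor.

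**Definition 5.1 (Orchestration).** A *strategy* maps each view of agent 1 to an allowed action, and maps isomorphic views to the same action. A *goal* is $G\gamma$ (safety) or $F\gamma$ (reachability), where $\gamma$ is a permutation-closed set of states marked in the table. The *orchestration problem* asks whether there is a strategy such that all runs following it satisfy the goal.

The system *hides at most $h$ values* if $|val(s)\setminus val(l_1(s))|\le h$ for every state $s$.

Throughout, $b$ and $h$ are fixed. We put $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$.

### 5.1 Beliefs

For a safety goal, call every history *relevant*. For a reachability goal, call a history relevant if it avoids $\gamma$, and assume $s_0\notin\gamma$.

A *belief* is a triple $\beta=(\lambda,N,B)$. Here $\lambda$ is a local state, $N\supseteq val(\lambda)$ is a finite set of values, and $B$ is a nonempty set of states with $l_1(s)=\lambda$, closed under the permutations that fix $N$ pointwise. The initial belief is $(l_1(s_0),\emptyset,\{s_0\})$.

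The *successor* of $\beta$ under $(\alpha,\lambda')$ is $(\lambda',N',B')$, where $N'=N\cup val(\lambda')$ and
$$B'=\{s' : l_1(s')=\lambda',\text{ and some }s\in B\text{ has }s\to_\alpha s'\text{ and }val(s')\cap N\subseteq val(s)\}.$$
For a reachability goal we also require $s'\notin\gamma$. The successor exists if $B'\neq\emptyset$. We call such an $s$ a *source* of $s'$.

In the *belief game*, the orchestrator chooses an action and an opponent chooses a successor under that action. For safety, the orchestrator must keep $B\subseteq\gamma$. For reachability, it must eventually choose an action that has no successor.

**Lemma 5.2.** *A strategy achieves the goal iff it wins the belief game.*

**Proof.** We claim that, after a given sequence of local states and actions, $N$ is the set of values seen, and $B$ is the set of last states of the relevant histories with these local states and actions. We argue by induction.

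If such a history ends in $s,s'$, then $val(s')\cap N\subseteq val(s)$, because there is no reuse. Conversely, let $s'\in B'$ have source $s$, and take a history ending in $s$. The values in $val(s')\setminus val(s)$ lie outside $N$. Rename their earlier occurrences to unused values. This changes neither the view nor $s$, and allows $s'$ to be appended without reuse. The claim follows.

For safety this proves the lemma. For reachability, a run that avoids $\gamma$ gives an infinite play. Conversely, an infinite play gives arbitrarily long relevant histories that follow the strategy. Their isomorphism classes form a finitely branching tree, which has an infinite branch by König's lemma. The strategy is invariant under permutations, so any representative of a node extends to a representative of any of its children. The branch therefore yields a run that follows the strategy and avoids $\gamma$. ∎

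### 5.2 Types

Beliefs are unbounded, since any value seen so far may still be held by the hub. However, at most $h$ of the values now out of sight can ever be seen again. This suggests describing a belief to depth $h$.

Let $\bar a$ be a repetition-free tuple over $N$ that contains $val(\lambda)$. We identify tuples with their sets of entries where convenient. Call $\bar a$ *live* if $\bar a\subseteq val(s)$ for some $s\in B$. A live tuple has at most $|val(\lambda)|+h$ entries.

**Definition 5.3 (Type).** Write $[\bar a,s]$ for the isomorphism class of $(\bar a,s)$, and put
$$T_\beta(\bar a)=\Big\langle\ \{[\bar a,s]: s\in B,\ val(s)\cap N=\bar a\},\ \ \{T_\beta(\bar au):u\in N\setminus\bar a,\ \bar au\text{ live}\}\ \Big\rangle .$$
The *type* of $\beta$ is the set of all $T_\beta(\bar a)$ such that $\bar a$ enumerates $val(\lambda)$.

Types are invariant under permutations, and $\bar a$ is live iff $T_\beta(\bar a)\neq\langle\emptyset,\emptyset\rangle$. The type of $\beta$ determines the isomorphism classes that meet $B$. Hence it determines the allowed actions, and whether $B\subseteq\gamma$.

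There are $M=O(|\mathcal P|)$ classes $[\bar a,s]$ with $\bar a\subseteq val(s)$. Live tuples with $|val(\lambda)|+h$ entries thus have at most $2^M$ possible values of $T$. Each of the $h$ further levels turns a bound $K$ into $2^{M+K}$. So the number of types is at most $\exp_{h+1}(|\mathcal P|^{O(1)})$.

Let $\tilde\beta=(\tilde\lambda,\tilde N,\tilde B)$ be a second belief. Unfolding the definition gives the following property.

> $(*)$ Suppose that $T_\beta(\bar a)=T_{\tilde\beta}(\tilde a)$ and that $\bar a\bar v$ is live. Then $T_\beta(\bar a\bar v)=T_{\tilde\beta}(\tilde a\tilde v)$ for some tuple $\tilde v$ as long as $\bar v$. Moreover, for each $s\in B$ with $val(s)\cap N=\bar a\bar v$, there is $\tilde s\in\tilde B$ with $val(\tilde s)\cap\tilde N=\tilde a\tilde v$ and $[\bar a\bar v,s]=[\tilde a\tilde v,\tilde s]$.

**Lemma 5.4.** *Let $\beta$ and $\tilde\beta$ have the same type. For every successor of $\beta$ under an action $\alpha$, there is a successor of $\tilde\beta$ under $\alpha$ of the same type.*

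**Proof.** Let $\beta'=(\lambda',N',B')$ be the given successor. Let $\bar c$ list $val(\lambda)$ first, and then the other values in $val(\lambda')\cap N$. Every source of a state in $B'$ contains $\bar c$, so $\bar c$ is live. By $(*)$, some $\tilde c$ satisfies $T_\beta(\bar c)=T_{\tilde\beta}(\tilde c)$.

After applying a permutation to $\tilde\beta$, we may assume that $\tilde c=\bar c$ and that $\tilde N\setminus\bar c$ is disjoint from $val(\lambda')$. Define $\tilde\beta'=(\lambda',\tilde N',\tilde B')$ by the successor formula, allowing $\tilde B'$ to be empty for now. With $Z=\bar c\cup val(\lambda')$ we have
$$N'=Z\uplus(N\setminus\bar c),\qquad \tilde N'=Z\uplus(\tilde N\setminus\bar c).$$

Consider repetition-free tuples $\bar d$ over $N'$ and $\tilde d$ over $\tilde N'$, both containing $val(\lambda')$. Call them *matched* if:

- they have equal length, and the same entries from $Z$ in the same positions;
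- their remaining entries $\bar u$ and $\tilde u$, taken in order, satisfy $T_\beta(\bar c\bar u)=T_{\tilde\beta}(\bar c\tilde u)$.

We show that matched tuples satisfy $T_{\beta'}(\bar d)=T_{\tilde\beta'}(\tilde d)$, by downward induction on their length. Tuples longer than $b$ are not live, which gives the base case. By symmetry, it suffices to prove one inclusion for each component.

*Second component.* Let $\bar du$ be live in $\beta'$. If $u\in Z$, put $u^\circ=u$. Otherwise, any source of a state containing $\bar du$ contains $\bar c\bar uu$. Then $(*)$ provides $u^\circ\in\tilde N\setminus\bar c\tilde u$ with $T_\beta(\bar c\bar uu)=T_{\tilde\beta}(\bar c\tilde uu^\circ)$. In both cases $\bar du$ and $\tilde du^\circ$ are matched, and the induction hypothesis applies.

*First component.* Let $s'\in B'$ satisfy $val(s')\cap N'=\bar d$, and let $s$ be a source of $s'$. Write $val(s)\cap N=\bar c\bar u\bar v$, and take $\tilde v$ and $\tilde s$ from $(*)$. Choose a permutation $\pi$ that

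- maps $\bar c\bar u\bar v$ to $\bar c\tilde u\tilde v$;
- fixes $val(\lambda')\setminus N$ pointwise;
- sends all other values of $s$ and $s'$ outside $\tilde N'$.

These other values lie outside $N'$, because $val(s')\cap N\subseteq val(s)$. The states $\pi s$ and $\tilde s$ differ by a permutation that fixes $\tilde N$ pointwise, so $\pi s\in\tilde B$. Furthermore, $\pi s\to_\alpha\pi s'$, $\pi\lambda'=\lambda'$, and
$$val(\pi s')\cap\tilde N=\pi(val(s')\cap N)\subseteq val(\pi s).$$
Since $\gamma$ is closed under permutations, it follows for both kinds of goal that $\pi s'\in\tilde B'$. Finally, $val(\pi s')\cap\tilde N'=\pi\bar d=\tilde d$, and $[\bar d,s']=[\tilde d,\pi s']$. This completes the induction.

Every enumeration of $val(\lambda')$ is matched with itself. Hence $\tilde B'\ne\emptyset$, and $\tilde\beta'$ has the type of $\beta'$. ∎

**Theorem 5.5.** *Fix $b$ and $h$. Without reuse, orchestration of $b$-bounded uniform AC-MAS that hide at most $h$ values is in $(h+1)$-EXPTIME.*

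**Proof.** By Lemma 5.4, the belief game is bisimilar to its quotient by types, so the two games have the same winner. If the orchestrator wins the quotient, it wins positionally. As types are invariant under permutations, this gives a strategy in the sense of Definition 5.1. By Lemma 5.2 it therefore suffices to solve the quotient.

Let $K$ bound the number of types. Explore the belief game breadth-first, keeping one belief of each type. Every belief kept has $|N|\le bK$. Store $B$ as a list of representatives modulo the permutations that fix $N$ pointwise. Since $b$ is fixed, this list, the successors modulo such permutations, and their types can all be computed in time polynomial in $|\mathcal P|+|N|$. So the quotient is built and solved in time polynomial in $|\mathcal P|+K$. ∎

## 6 The Complexity of Orchestration

We now show that the height of this tower is optimal. The idea is that a hidden identifier lets the hub point to an earlier moment, without disclosing its choice in advance.

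Fix $h\ge1$ and a language in $(h+1)$-EXPTIME. By Chandra, Kozen and Stockmeyer (1981), it is decided by an alternating Turing machine $\mathcal M$ in space $\exp_h(n)$, where $n$ is polynomial in the length of the input $x$. We assume that $n>|x|$, that $\mathcal M$ has binary branching, and that all its branches halt. We first define a game of perfect information, and then implement it as a display system.

### 6.1 A Game of Objections

**Numerals and rows.** A *digit* is a pair of bits, the *main bit* and the *next bit*.

- A level-1 *numeral* is a sequence of $n$ digits.
- A *$j$-list* is a nonempty sequence of *cells*. A cell consists of a level-$j$ numeral, its *address*, followed by one symbol, its *content*.
- For $j<h$, a level-$(j+1)$ numeral is a $j$-list whose contents are digits. These contents are the digits of the numeral.
- A *row* is an $h$-list whose contents are triples of tape symbols. The state and the head position are recorded in the tape symbols.

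Objects are delimited by brackets that indicate their level. A numeral *denotes* the number spelled by its main bits, least significant bit first. We impose three syntactic rules.

1. In each numeral, the next bits spell the denoted number plus one, with overflow discarded.
2. The first address of a list has all main bits $0$. The list ends immediately after the first cell whose address has all main bits $1$.
3. Neighbouring triples in a row overlap consistently, with an end symbol at the borders. The first row spells the initial configuration of $\mathcal M$ on $x$.

For fixed $h$, a deterministic automaton of size polynomial in $n$ checks the syntax symbol by symbol.

Every level-1 numeral is *correct*. A $j$-list is *correct* if its addresses are correct and denote $0,1,\dots,\exp_j(n)-1$, in this order.

The *predecessor* of an address is the previous address in the same list. The predecessor of a row is the previous row. A digit *agrees* with a digit of the predecessor if its main bit equals the latter's next bit. A triple *agrees* with a triple of the predecessor if its middle symbol results from the latter under the transition chosen between the two rows.

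**Rules of the game.** The orchestrator writes one symbol at a time, and the hub responds to each. The orchestrator loses if it breaks the syntax.

In the main phase the orchestrator writes rows. Between rows, the transition is chosen by the orchestrator in existential states and by the hub in universal states. If a halting row is completed without objection, the orchestrator wins iff that row is accepting.

Whenever the orchestrator is writing, the hub may *object* in two ways.

- Suppose that the $i$-th digit of a level-1 numeral has just been written, and disagrees with the $i$-th digit of the predecessor. Then the hub may claim victory.
- Suppose that a cell with level-$j$ address $v$ has just been written, in a list that has a predecessor. Then the hub may *cite* any cell of the predecessor with whose content the new content disagrees. The current text is abandoned, and a *level-$j$ dispute* on $(u,v)$ begins, where $u$ is the address of the cited cell.

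In a dispute on $(u,v)$, the orchestrator must show that $u$ and $v$ denote different numbers.

- At level 1, it names an index $i$. If the $i$-th main bits of $u$ and $v$ are equal, the hub may claim victory. If no claim is made, the orchestrator wins.
- At level $j>1$, it announces a bit $\varepsilon$ and writes a level-$(j-1)$ numeral $z$, subject to the syntax and to objections. Then the hub either concedes, or cites a cell of $u$ with main bit $1-\varepsilon$, or cites a cell of $v$ with main bit $\varepsilon$. After a citation, a level-$(j-1)$ dispute on $(u',z)$ begins, where $u'$ is the address of the cited cell.

Each citation opens a dispute of lower level than any earlier dispute. So a play contains at most $h$ citations.

**Lemma 6.1.** *If $\mathcal M$ accepts $x$, the orchestrator can force a win in finite time. Otherwise the hub can.*

**Proof.** Suppose that $\mathcal M$ accepts. The orchestrator writes correct rows that describe true configurations, and follows an accepting strategy of $\mathcal M$. Then digits with equal indices, and contents with equal addresses, always agree with those of the predecessor. So the first kind of objection is never available, and the second opens a dispute on correct numerals that denote different numbers.

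In such a dispute the orchestrator chooses a position at which the main bits differ. At level 1 it names this position and wins. At a higher level it announces the bit of $u$ at this position, and writes the position as a correct numeral $z$. Any cell the hub can then cite has an address that denotes a different number from $z$. Objections inside $z$ are handled as before. Hence every dispute concerns different numbers, and the orchestrator wins.

Now suppose that $\mathcal M$ rejects. An *error* is a level-1 digit that disagrees with the digit of the same index in the predecessor, or a content that disagrees with that of a predecessor cell whose address denotes the same number.

Consider the main phase, or the writing of one numeral $z$. We claim that, before the first error, every completed numeral is correct and every completed address denotes its rank in its list, counting from $0$. We use induction on the time of completion. If a numeral has addresses, these are correct and denote their ranks, so rule 2 makes the numeral correct. A first address denotes $0$ by rule 2. Any later address denotes one more than its predecessor, by rule 1 and the absence of errors. This proves the claim.

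It follows that, without an error, each numeral and each row is completed correctly in bounded time. The rows then describe the true configurations of $\mathcal M$.

The hub chooses rejecting successors, and so wins if no error occurs. At the first error it objects, citing the cell with the same address if a citation is needed. It then either wins at once, or opens a dispute on two correct numerals that denote the same number.

The hub wins such a dispute at level 1. At a higher level it treats an error in $z$ in the same way. If there is no error, $z$ is completed and correct, and $u$ and $v$ have the same main bit at the address denoted by $z$. One of these two cells can therefore be cited. This opens a lower dispute, again on correct numerals that denote the same number. So the hub wins. ∎

### 6.2 The Lower Bound

**Theorem 6.2.** *Fix $b>h\ge1$. Without reuse, the orchestration problem of Definition 5.1, for $b$-bounded uniform AC-MAS that are given by tables and hide at most $h$ values, is $(h+1)$-EXPTIME-complete. This holds for both safety and reachability goals.*

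**Proof.** Membership is Theorem 5.5. For hardness we implement the game as a display system.

The players act in alternate steps, and the orchestrator's moves are its actions. Each symbol it writes is displayed with a *stamp*, a value absent from the preceding state. Since there is no reuse, all stamps are distinct. The hub has $h$ registers. When the content of a cell is displayed, the hub may secretly copy its stamp into any unused registers. It makes its $k$-th citation by displaying register $k$. At the start, it also secretly guesses an index $i\le n$.

The hub must be confined to legal moves. Consider the transcript of the play with three kinds of annotation:

- a mark $k$ on the symbol whose stamp is held in register $k$;
- a mark on the $i$-th digit of every level-1 numeral;
- a flag that says whether an index named in a level-1 dispute equals $i$.

The control can produce these annotations with polynomially many states. The numerals in dispute can be located from the brackets, the marks and the positions of the citations. So the legality of citing register $k$, or of claiming victory at index $i$, is an MSO property of the annotated transcript. This property depends only on $\mathcal M$ and $h$, and is therefore recognised by a deterministic automaton of constant size.

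The control runs these automata together with the syntax automaton. It permits a citation or a claim only when they accept, and it always permits passing or conceding. The outcome is recorded in an absorbing state.

Every run now produces a legal play. Conversely, every legal play is produced by some run, namely one that guesses the cited cells and the final index in advance. Up to isomorphism, the orchestrator's view consists exactly of the play so far, including the positions cited. So its strategies in the system are its strategies in the game.

The system holds at most $h+1$ values and hides at most $h$. Its table is computable in polynomial time. By Lemma 6.1, $\mathcal M$ accepts $x$ iff the goal $F\,\mathit{won}$ can be enforced, and also iff the goal $G\,\neg\mathit{lost}$ can be enforced. ∎

## 7 The Order-to-Cash Scenario

In BLP's order-to-cash process, a material order carries the identifier of the purchase order that it serves. We use a small fragment of this process to show how the policy affects secrecy.

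After a first purchase order has been created, the process repeats three steps.

1. The manufacturer submits a material order. The supplier $s$ sees its identifier during this step only, and sees nothing else.
2. Unseen by the supplier, the purchase order is either kept or deleted. Keeping it sets a private flag $\mathit{retry}$, and deleting it clears the flag.
3. If the order was deleted, a new one is created with an arbitrary identifier.

The manufacturer would like to conceal that it is retrying, which is expressed by $AG\,\neg K_s\,\mathit{retry}$.

With BLP's memoryless knowledge this formula holds, because every local state of the supplier also occurs with the flag cleared. With perfect recall and no reuse it fails, because the same identifier in two consecutive rounds proves that the order was kept.

With perfect recall and a grace period $T\ge2$, the formula holds again. The most recent decision to keep the order can always be replaced by a deletion, followed by a creation with the same identifier. This leaves the supplier's view unchanged and adds only a reuse pair $(p,p+2)$. So a short grace period closes the leak, and by Theorem 4.3 it also keeps verification decidable.

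## 8 Conclusions and Future Work

We classified the MSO-definable policies with optional reuse under which perfect-recall knowledge can be verified on bounded uniform AC-MAS. They are exactly those of finite backlog. Without reuse, we also determined the exact complexity of orchestration by one agent with parameter-free actions, as a function of the number of hidden identifiers.

Our policies apply to all non-constant values. Data that recur freely, such as prices, must therefore be modelled by constants. It would be useful to treat several sorts of values, each with its own policy.

Theorem 4.2 uses two agents, and we do not know which policies of infinite backlog are decidable for a single agent. The stack discipline is a natural first case. Finally, our orchestrator cannot quote an old identifier as an action parameter. Allowing this would let it test unboundedly many old values against the hidden ones, and the argument of Section 5 would no longer apply.
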